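# Four Survivors: Typical Equilibria of the Power Allocation Game among Many Equal Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power allocation game of Li and Morse, one environment can have equilibria with a sole survivor and equilibria in which every country survives. This paper asks how many countries survive in a typical equilibrium, meaning one drawn uniformly by volume from the equilibrium set. Countries are assumed to have equal power and no friends. When $n$ countries are all adversaries of one another, exactly four survive, with probability tending to one as $n\to\infty$. When the antagonism forms the complete bipartite graph $K_{n,n+k}$, with $k$ fixed and $n\to\infty$, four typically survive on each side if $k=0$. If $k$ is large, typically none survive on the smaller side and about $k^2/2$ survive on the larger.

## I. Introduction

The *power allocation game* (PAG) of [1] models countries that divide their power between helping friends and attacking adversaries. Li, Morse, Liu and Başar [2] used it to study survival, with particular attention to complete and bipartite adversary graphs. On a complete graph, if each country is weaker than the others combined, any country can be the sole survivor of an equilibrium [2, Theorem 3]. Under the same condition there is an equilibrium in which all survive [3].

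These two extremes suggest a question: how many countries survive in *most* equilibria? The number of major powers is a basic variable in theories of international structure [4], so it is worth knowing whether the game favors any particular number.

The closest work is that of Li, Yue, Liu and Morse [5]. They proposed measuring the likelihood of an outcome by the volume of its equilibrium class, found the classes hard to compute even in small examples, and turned to simulation. Zhang, Li and Mei [6] studied complete adversary graphs with integer allocations. They proved that at most $n-1$ countries are safe in equilibrium, that exactly one is safe if it outweighs all the rest, and that otherwise some equilibrium has no safe country. Neither work determines the volumes of the classes in large games or the typical number of survivors.

This paper adopts the measure of [5] and answers the question for many equally powerful countries without friends. On the complete graph, a random allocation leaves half of the countries alive on average, whereas a random *equilibrium* leaves exactly four with high probability. On a complete bipartite graph, a large fixed numerical advantage $k$ yields about $k^2/2$ survivors. Both results follow from a formula for the volume of the equilibria with a given number of survivors.

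The proofs use the Canfield–McKay formula for the volume of the Birkhoff polytope [7]. They also use three ideas of Chatterjee, Diaconis and Sly [8]: comparing a constrained random matrix with independent exponentials, the maximality of constant margins, and bounding the law of one row by a ratio of volumes. The maximum entropy approach to volumes is developed in [9].

Section II reviews the game. Section III computes the volumes, and Section IV derives the predictions for survival.

## II. The Power Allocation Game

Throughout, every country has power $p>0$ and no friends. Country $i$ divides its power into a reserve $u_{i0}\ge0$ and attacks $u_{ij}\ge0$ on its adversaries $j\in\mathcal A_i$. For every other country $j$, including $j=i$, put $u_{ij}=0$.

The support of country $j$ is then always $p$, and its threat is $\tau_j=\sum_i u_{ij}$. It is *safe*, *precarious* or *unsafe* according as $\tau_j<p$, $\tau_j=p$ or $\tau_j>p$. It *survives* unless it is unsafe.

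A country cannot change its own state, so its incentives concern only its adversaries. Two kinds of preferences are allowed.

1. *Axiomatic preferences.* A deviation is profitable if it strictly enlarges, under inclusion, the set of the deviator's adversaries that are not safe. This is strict improvement in the partial order of [2], as used in Example 2 and Theorem 3 there.
2. *Weighted preferences.* Each country assigns its adversaries weights in $[1,w]$, where $w$ does not depend on the number of countries. A deviation is profitable if it increases the total weight of those that are not safe. Unit weights give the preferences of [6].

An *equilibrium* is an allocation with no profitable unilateral deviation. Every weighted equilibrium is an axiomatic one. All three theorems hold for both kinds.

Let $P$ be normalized Lebesgue measure on the set of allocations, which is a product of simplices. A *random equilibrium* is drawn from $P$ conditioned on the equilibrium set. Allocations with a precarious country have measure zero and will be ignored.

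A *front* consists of a set $L$ of $n$ attackers and a set $R$ of $n+k$ targets, with $\mathcal A_i=R\setminus\{i\}$ for $i\in L$. Only the attackers' strategies and the targets' states are considered.

- The complete graph is a front with $L=R$ and $k=0$.
- A *bipartite front* has $L\cap R=\emptyset$ and any fixed integer $k$. The game on $K_{n,n+k}$ consists of two such fronts, with parameters $(n,k)$ and $(n+k,-k)$. Its equilibrium set is the product of theirs.

Let $S\subseteq R$ be the set of safe targets, and put $D=R\setminus S$, $s=|S|$ and $d=|D|$. Define the *overkill* of $l\in D$ and the *commitment* of $i\in L$ by
$$g_l=\tau_l-p,\qquad c_i=\sum_{l\in D}(u_{il}-g_l)^+ .$$

**Lemma 1.** *An allocation without precarious targets is an axiomatic equilibrium of the front if and only if*
$$\tau_j-u_{ij}<c_i\qquad\text{for all } j\in S,\ i\in L\setminus\{j\}.\tag{1}$$
*It is a weighted equilibrium if, for some $\epsilon>0$, one has $\tau_j+\epsilon p\le c_i$ and $u_{il}\le\epsilon p/w$ for all $i\in L$, $j\in S$ and $l\in D$.*

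*Proof.* Country $i$ needs exactly $c_i$ to keep its adversaries in $D$ from becoming safe. It needs $p-\tau_j+u_{ij}$ to make $j\in S$ not safe. The sum exceeds $p$ exactly when (1) holds.

A profitable weighted deviation gains $h\ge1$ targets and gives up fewer than $wh$. Under the stated conditions it costs more than $c_i-h\epsilon p+h(p-c_i+\epsilon p)\ge p$, which is impossible. ∎

*Example 1.* Take four mutual adversaries with $p=10$. In each allocation below, unlisted power is held in reserve.

1. If $u_{12}=u_{13}=u_{14}=3$ and $u_{23}=u_{34}=u_{42}=8$, then $\tau=(0,11,11,11)$.
2. If $u_{13}=u_{24}=6$ and $u_{34}=u_{43}=5$, then $\tau=(0,0,11,11)$.

Both allocations satisfy (1), and so do all nearby ones. Thus axiomatic equilibria with one survivor and with two survivors both have positive volume, and a prediction requires comparing the volumes.

The game is invariant under scaling, so from now on each front is normalized to have $p=n$. Adding up the attackers' power gives
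$$\sum_{l\in D}g_l+\sum_{j\in S}\tau_j+\sum_{i\in L}u_{i0}=n(s-k).\tag{2}$$
Hence $s\ge\max(0,k+1)$ almost surely. Such values of $s$ are called *admissible*.

## III. Volumes of Equilibrium Classes

### A. The Exponent

Let $I(x)=x-1-\log x\ge 0$. For a probability density $\mu$ on $(0,\infty)$ with finite mean, write
$$H=-\int\mu\log\mu,\qquad m=\int g\,\mu(g)\,dg,\qquad y=\int e^{-g}\mu(g)\,dg .$$
For admissible $s$, let $\Phi_{s,k}$ be the supremum of
$$J(\mu,t,r)=H-sI(t)-I(r)$$
over $\mu$ and $t,r>0$, subject to
$$m+st+r=s-k,\qquad t\le y.\tag{3}$$

Informally, $\mu$ is the distribution of the overkills, $tn$ is the threat to a survivor, and $r$ is the average reserve. The constraints correspond to (2) and (1). An extra survivor leaves more room for overkill, but all attackers must spare it, which costs $I(t)$.

For $\alpha>0$ and $\beta\ge0$, define
$$\mu_{\alpha,\beta}(g)=\frac{\exp(-\alpha g+\beta e^{-g})}{Z(\alpha,\beta)},\qquad Z(\alpha,\beta)=\sum_{j\ge0}\frac{\beta^j}{j!\,(\alpha+j)},$$
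$$\Psi_{s,k}(\alpha,\beta)=\log Z(\alpha,\beta)+\alpha(s-k)-\log(1+\alpha)-s\log\Big(1+\alpha+\frac\beta s\Big).$$
When $s=0$, omit $t$, the constraint $t\le y$ and the last term of $\Psi$, and set $\beta=0$.

**Lemma 2.** *For admissible $s$, one has $\Phi_{s,k}=\min\Psi_{s,k}$, and the supremum of $J$ is attained with $\mu$ of the form $\mu_{\alpha,\beta}$. If also $s\ge2$, then*
$$\Psi_{s,k}\Big(\frac1s,2\log s\Big)\le\log\Big(\frac1s+\frac1{\log s}\Big)+\frac{(1+2\log s)^2}{2s}-\frac ks .\tag{4}$$
*In particular, $\Phi_{s,k}\to-\infty$ as $s\to\infty$.*

*Proof.* Put $\theta=1+\alpha+\beta/s$, and let KL denote relative entropy. For any triple $(\mu,t,r)$, expanding the definitions gives
$$\Psi-J=\mathrm{KL}(\mu\|\mu_{\alpha,\beta})+sI(\theta t)+I((1+\alpha)r)+\alpha(s-k-m-st-r)+\beta(y-t).$$
Thus $J\le\Psi$ under (3).

Choosing a triple with $m+st+r<s-k$ and $t<y$ shows that $\Psi\to\infty$ as $\alpha+\beta\to\infty$. Since also $Z\ge1/\alpha$, the function $\Psi$ has a minimizer. There, take $\mu=\mu_{\alpha,\beta}$, $t=1/\theta$ and $r=1/(1+\alpha)$. The first-order conditions are (3) and $\beta(y-t)=0$, so $J=\Psi$.

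Finally, $1/j\le2/(j+1)$ for $j\ge1$ gives
$$Z(\alpha,\beta)\le1/\alpha+2e^\beta/\beta .\tag{5}$$
Together with $\log(1+x)\ge x-x^2/2$ for $x\ge0$, this yields (4). ∎

### B. Matrices with Given Margins

**Lemma 3** (Canfield and McKay [7, Lemma 1 and Theorem 2]). *In the coordinates given by the upper left $(d-1)^2$ entries, the $d\times d$ doubly stochastic matrices have volume*
$$(2\pi)^{-d+1/2}\,d^{-(d-1)-(d-1)^2}\exp\big(d^2+\tfrac13+o(1)\big).$$

Let $B$ be either all positions or all off-diagonal positions of a $d\times d$ matrix. Fill $B$ with independent exponentials of mean one, and put zeros elsewhere. The row and column sums $z=(a,b)$ lie in the hyperplane $\sum a_i=\sum b_j$. Let $f_d$ be their density in the coordinates obtained by dropping one entry of $z$.

The value $f_d(z)$ is $e^{-\sum a_i}$ times the suitably normalized volume of the nonnegative matrices on $B$ with margins $z$. Since marginals of log-concave densities are log-concave [10], the function $F=\log f_d$ is concave.

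**Lemma 4.** *For either choice of $B$, one has $\sup f_d=(2\pi d)^{-d}e^{o(d)}$. Moreover, $f_d(z)=(2\pi d)^{-d}e^{o(d)}$ uniformly on the ball $\|z-d\mathbf 1\|_2\le d^{3/4}$ of the hyperplane.*

*Proof.* Regard $B$ as a bipartite graph on rows and columns, and condition on the entries outside a spanning tree. The remaining $2d-1$ entries have density at most one, and they determine the margins through a nonsingular integer matrix. Hence $F\le0$.

Next suppose $\|z-d\mathbf1\|_2\le d/10$, and let $\bar a$ be the average of the $a_i$. In the full case, the matrix $\lambda_{ij}=(a_i+b_j-\bar a)/d$ has margins $z$. In the off-diagonal case, use
$$\lambda_{ij}=\frac{(d-1)(a_i+b_j)+b_i+a_j}{d(d-2)}-\frac{d\,\bar a}{(d-1)(d-2)}\qquad(i\ne j),$$
which has margins $z$ and differs from the previous formula by $O(1/d)$. In both cases $|\lambda_{ij}-1|\le1/2$ on $B$ for large $d$, and $\sum_B(\lambda_{ij}-1)^2=O(d)$.

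Let $\zeta$ be the margins of independent exponentials with means $\lambda_{ij}$, and let $f'$ be the density of $\zeta$. Jensen's inequality gives
$$F(z)\ge \mathbb E F(\zeta)=\int f'\log f'-\mathrm{KL}(f'\|f_d).$$
A nonnegative variable of mean $x$ has entropy at most $1+\log x$. By subadditivity, the integral is therefore at least $-O(d\log d)$. Passing to margins cannot increase relative entropy, so $\mathrm{KL}(f'\|f_d)\le\sum_B I(\lambda_{ij})=O(d)$.

Thus $|F|=O(d\log d)$ on the ball of radius $d/10$. By concavity, $F$ is $O(\log d)$-Lipschitz on the ball of radius $d/20$. It therefore varies by $o(d)$ on the ball $\mathcal B$ of radius $d^{3/4}$.

Averaging over simultaneous permutations of rows and columns shows that $f_d$ is maximized at constant margins $x\mathbf 1$. By scaling, $f_d(x\mathbf1)$ is proportional to $x^{|B|-2d+1}e^{-dx}$. The maximum is at $x=d-O(1)$, which gives a point of $\mathcal B$.

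It remains to find the common value. In the full case, Lemma 3, multiplied by $e^{-d^2}d^{(d-1)^2}$, gives $f_d(d\mathbf1)=(2\pi d)^{-d}e^{O(\log d)}$. For the off-diagonal case, restore a diagonal $\xi$ of independent exponentials:
$$f_d^{\rm full}(d\mathbf1)=\mathbb E\,f_d^{\rm off}\big(d\mathbf1-(\xi,\xi)\big).$$
The argument lies in $\mathcal B$ with probability tending to one, so the right side is $e^{o(d)}\sup f_d^{\rm off}$. ∎

### C. The Volume Formula

Let $\mathcal E_s$ be the set of equilibria of a front with exactly $s$ surviving targets, and put $\kappa_n=(2\pi n)^{-n/2}$.

**Theorem 1.** *Consider the complete front, or a bipartite front with fixed $k$, with equal powers. As $n\to\infty$, the number of surviving targets in a random equilibrium maximizes $s\mapsto\Phi_{s,k}$, except with exponentially small probability. More precisely:*

*(a) For each fixed admissible $s$,*
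$$P(\mathcal E_s)=\kappa_n\exp\big(n\Phi_{s,k}+o(n)\big).$$

*(b) For each $C>0$ there is an $s_0$ such that $\sum_{s>s_0}P(\mathcal E_s)\le\kappa_ne^{-Cn}$ for all large $n$.*

*Proof.* The first assertion follows from (a) and (b). It suffices to prove the upper bounds for axiomatic preferences and the lower bound for weighted ones. The letter $c$ denotes positive constants independent of $n$.

A standard inequality will be used repeatedly. If $\Sigma$ is a sum of at most $K$ independent nonnegative variables, each with second moment at most 2, then
$$\Pr(\Sigma\le\mathbb E\Sigma-x)\le e^{-x^2/(4K)}\qquad(x\ge0).\tag{6}$$
It follows from Markov's inequality and $e^{-v}\le1-v+v^2/2$ for $v\ge0$.

**Step 1: An integral formula.** Fix $S$ of admissible size $s\le n^{3/4}$. Then $d=n+k-s<n$. Choose a set $M$ of $d$ attackers, taking $M=D$ on the complete front. Split an allocation into three parts:

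- the $s-k$ rows $W$ of the attackers outside $M$;
- the entries $Y=(u_{ij})$ with $i\in M$ and $j\in S\cup\{0\}$;
- the block $M\times D$, which has one of the two shapes in Lemma 4.

The margins of the block are
$$a_i=n-\sum_{j\in S\cup\{0\}}u_{ij},\qquad b_l=n+g_l-\sum_{i\in L\setminus M}u_{il},$$
and the relation $\sum a_i=\sum b_l$ is exactly (2).

A uniform row consists of $n+O(1)$ independent exponentials conditioned to sum to $n$. By Stirling's formula, their sum has density $\gamma=(1+o(1))(2\pi n)^{-1/2}$ at $n$. Hence, for any event $\mathcal A$ on which the safe set is $S$,
$$P(\mathcal A)=\gamma^{-d}\,\widetilde{\mathbb E}\int f_d(a,b)\,\pi(W,Y,g)\,dg.\tag{7}$$
Under $\widetilde{\mathbb E}$, the rows of $W$ are uniform and the entries of $Y$ are exponentials of mean one, all independent. The integral runs over positive $g$ satisfying (2), with Lebesgue measure on $d-1$ coordinates. The factor $\pi$ is the probability of $\mathcal A$ when the block is uniform given its margins. Uniformly for $s\le n^{3/4}$,
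$$\gamma^{-d}(2\pi d)^{-d}=\kappa_ne^{o(n)}.\tag{8}$$

**Step 2: Negligible events.** Call an event *negligible* if its probability is at most $e^{-cn\log^2n}$. This is $o(\kappa_ne^{-Cn})$ for every $C$.

A uniform allocation $U$ is obtained by rescaling each row of an array $X$ of independent exponentials, and $U$ is independent of the row totals of $X$. For large $n$, all these totals are at most $n$ with probability at least $3^{-n}$. In that case $X\le U$ entrywise. So, for every set $\mathcal D$ of arrays that is closed under decreasing entries,
$$P(U\in\mathcal D)\le3^n\Pr(X\in\mathcal D).\tag{9}$$

Summing (1) over $i$ and using $\tau_j<n$ shows that every equilibrium satisfies
$$\tau_j\le2+\frac1n\sum_{i\in L}c_i\qquad(j\in S).\tag{10}$$
Put $T=\sum_{j\in S}\tau_j$. Since $\sum c_i\le n^2-T$, inequality (10) gives $T\le ns(n+2)/(n+s)$. If $s>n^{3/4}$ and $n$ is large, it follows that $T\le(n-1)s-s^2/3$. By (6), (9) and a union bound over $S$, the equilibria with $s>n^{3/4}$ have probability at most $2^{n+k}3^ne^{-n^{5/4}/36}$. They are negligible.

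Next, outside a negligible event, the following holds simultaneously for all $v\in[0,\infty)^R$:
$$\sum_{l\in R}\sum_{i\in L}\min(u_{il},v_l)\ge n\sum_{l\in R}(1-e^{-v_l})-2n^{3/2}\log n.\tag{11}$$
Indeed, $\mathbb E\min(X_{il},v_l)=1-e^{-v_l}$ for $i\ne l$. Apply (6), with $x=n^{3/2}\log n$, and (9) to each of the $e^{O(n\log n)}$ points of $\{0,1/n,2/n,\dots,n\}^R$. Rounding any other $v$ down to this grid does not increase the left side, and changes the right side by $O(n)$.

Apply (11) with $v=g$ on $D$ and $v=0$ on $S$. Since $(u-g)^+=u-\min(u,g)$, it gives
$$\sum_i c_i\le n\sum_{l\in D}e^{-g_l}+n(s-k)+2n^{3/2}\log n .$$
By (10), all equilibria outside a negligible event therefore satisfy
$$s\le n^{3/4},\qquad \tau_j\le\sum_{l\in D}e^{-g_l}+2n^{3/4}\quad(j\in S).\tag{12}$$

**Step 3: The upper bounds.** Let $\mathcal A$ be the event that the safe set is $S$ and (12) holds. Let $T_Y$ be the sum of the attacks in $Y$, and $\rho_Y$ the sum of the reserves in $Y$. By (2) and (12), both brackets below are nonnegative on $\mathcal A$. Hence
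$$\pi\le\exp\Big\{\alpha\Big[n(s-k)-\sum g_l-T_Y-\rho_Y\Big]+\beta\Big[\sum e^{-g_l}+2n^{3/4}-\frac{T_Y}s\Big]\Big\},$$
with the second term omitted when $s=0$.

Insert this in (7) and bound $f_d$ by Lemma 4. Each of the $d-1$ free overkills integrates to at most $Z(\alpha,\beta)$, and the last contributes at most $e^\beta$. Each of the $d$ rows of $Y$ contributes $(1+\alpha)^{-1}(1+\alpha+\beta/s)^{-s}$. There are $e^{o(n)}$ choices of $S$. Using (8) and $n=(d-1)+(s-k+1)$, one obtains
$$P(\mathcal E_s)\le\kappa_n\exp\big\{(d-1)\Psi_{s,k}(\alpha,\beta)+\alpha(s-k)(s-k+1)+3\beta n^{3/4}+o(n)\big\}+e^{-cn\log^2 n}.$$
The $o(n)$ term is uniform in $s\le n^{3/4}$, $\alpha$ and $\beta$.

For fixed $s$, the minimizer of $\Psi_{s,k}$ gives the upper bound in (a). For $s_0<s\le n^{3/4}$, take $\alpha=1/s$ and $\beta=2\log s$. The error terms are then uniformly $o(n)$, and (4) gives $\Psi\le-C-1$ once $s_0$ is large. Summing over $s$ proves (b).

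**Step 4: The lower bound.** Fix $s\ge1$ and take an optimal triple from Lemma 2. Decrease $t$ slightly and increase $r$ so that the equality in (3) is preserved. This changes $J$ arbitrarily little and makes $t<y$. Fix $0<\epsilon\le(y-t)/3$.

Define a law $Q$ for $(W,Y,g)$ by making the following choices independently:

- the rows of $W$ are uniform;
- the attacks in $Y$ are exponential with mean $t$, and the reserves in $Y$ are exponential with mean $r$;
- the $d-1$ free overkills, indexed by $D'\subset D$, have density $\mu$.

The last overkill $g_*$ is determined by (2). By (3) and the central limit theorem, $g_*/\sqrt n$ converges in law to a nondegenerate centered normal variable. Thus $Q(0<g_*<\sqrt n)\ge c$.

By exponential tail bounds and the law of large numbers, the following hold with $Q$-probability tending to one.

1. All entries of $W$ and $Y$, and all free overkills, are at most $\log^2n$.
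2. $\tau_j\le(t+\epsilon)n$ for all $j\in S$.
3. $\sum_{l\in D'}e^{-g_l}\ge(y-\epsilon/2)n$.
4. The density of the measure $\widetilde{\mathbb E}\int dg$ with respect to $Q$ is at least $e^{n(J-\epsilon)}$.

For item 4, the logarithm of the density is a sum of independent terms. Their means are $H$ for each free overkill, $-I(t)$ for each attack in $Y$, and $-I(r)$ for each reserve in $Y$.

Call row $i$ *good* if
$$\sum_{l\in D'}(u_{il}-g_l)^+\ge(y-\epsilon)n\qquad\text{and}\qquad\max_{l\in D}u_{il}\le\epsilon n/w .$$
Suppose that $g_*>0$, item 2 holds and all rows are good. Then the safe set is $S$, and Lemma 1 shows that the allocation is a weighted equilibrium.

Fix free overkills satisfying item 3. Consider a row that is uniform on a simplex with total $n+o(n)$ and with $n+O(1)$ coordinates, including all but at most one of those in $D'$. Such a row is good except with probability $e^{-cn}$. To see this, write it as a rescaled vector $X$ of independent exponentials. Except with exponentially small probability, its $\ell^1$ distance from $X$ is at most $\epsilon n/(4w)$, and $\max X_l\le\epsilon n/(2w)$. Since $\mathbb E(X_l-g_l)^+=e^{-g_l}$, inequality (6) with $x=\epsilon n/8$ proves the claim.

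In particular, the rows of $W$ are good with probability tending to one. Let $\mathcal G$ be the event that they are good, that items 1–4 hold, and that $0<g_*<\sqrt n$. Then $Q(\mathcal G)\ge c$. On $\mathcal G$,
$$\|(a,b)-d\mathbf1\|_2=O(\sqrt n\log^2n),$$
so Lemma 4 gives $f_d(a,b)=(2\pi d)^{-d}e^{o(n)}$.

It remains to treat the rows of the block. Given the margins, the density of row $i$ at a point $x$, relative to the uniform law on its simplex, is
$$\gamma_i\,\frac{f^-(a_{-i},\,b-x)}{f_d(a,b)}.$$
Here $\gamma_i\le1$ is the gamma density of the row total, and $f^-$ is the density of the margins of the other $d-1$ rows. Now split off one column, choosing column $i$ on the complete front. This writes $f^-$ as a gamma density times an average of values of $f_{d-1}$, so $f^-\le\sup f_{d-1}$.

By Lemma 4, the displayed density is at most $e^{o(n)}$. Some row of the block therefore fails to be good with probability at most $ne^{-cn+o(n)}$. Thus, for the event of being a weighted equilibrium with safe set $S$, one has $\pi\ge1/2$ on $\mathcal G$. Formulas (7) and (8) give
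$$P(\mathcal E_s)\ge\kappa_n e^{n(J-\epsilon)-o(n)}.$$
Letting $\epsilon$ and the perturbation of $t$ tend to zero proves (a) for $s\ge1$.

For $s=0$, every allocation with positive overkills is an equilibrium. The same argument applies with $\pi=1$, using only items 1 and 4. ∎

## IV. Typical Predictions for Survival

### A. Complete Adversary Graphs

Under $P$ alone, the central limit theorem shows that each country survives with probability tending to $1/2$. Conditioning on equilibrium gives a very different prediction.

**Theorem 2.** *If many countries of equal power are all adversaries of one another, then almost all equilibria, by volume, have exactly four survivors. More precisely, for all sufficiently large $n$, a random equilibrium on $K_n$ has exactly four survivors with probability at least $1-e^{-0.003n}$.*

*Proof.* By Theorem 1, it suffices to show that $\Phi_{4,0}>0.369$ and that $\Phi_{s,0}<0.3654$ for every other $s\ge1$.

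For $\mu=\mu_{\alpha,\beta}$, direct integration gives
$$m=\frac1Z\sum_{j\ge0}\frac{\beta^j}{j!\,(\alpha+j)^2},\qquad y=\frac{e^\beta/Z-\alpha}{\beta},\qquad H=\log Z+\alpha m-\beta y .$$
For $\beta\le4$, twenty terms determine this series and the series for $Z$ to within $10^{-7}$.

At $(\alpha,\beta)=(0.45,2)$, the values to within $10^{-5}$ are
$$Z=5.02120,\qquad m=1.27063,\qquad y=0.51079,\qquad H=1.16388 .$$
Take $t=0.51$ and $r=4-4t-m\approx0.68937$. Then (3) holds with $s=4$ and $k=0$, so
$$\Phi_{4,0}\ge H-4I(t)-I(r)>1.1638-0.7334-0.0614=0.369 .$$

By Lemma 2, every value of $\Psi_{s,0}$ is an upper bound for $\Phi_{s,0}$.

| $s$ | $(\alpha,\beta)$ | $Z(\alpha,\beta)$ | $\Psi_{s,0}(\alpha,\beta)$ |
|---|---|---|---|
| $1,2,3$ | $(1,\,0)$ | $1$ | $\le3-4\log2<0.228$ |
| $5$ | $(0.28,\,3)$ | $10.68131$ | $<0.3654$ |
| $6$ | $(0.2,\,4)$ | $21.17123$ | $<0.326$ |
| $20$ | $(0.2,\,4)$ | $21.17123$ | $<0.141$ |

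For fixed $(\alpha,\beta)$, the function $s\log(1+\alpha+\beta/s)$ is concave in $s$, so $\Psi_{s,0}$ is convex in $s$. The last two rows therefore cover $6\le s\le20$. For $s\ge20$ and $k=0$, the right side of (4) is decreasing, and at $s=20$ it is less than $0.265$. ∎

The theorem is asymptotic. The bounds for four and five survivors are close and the $o(n)$ terms have not been made explicit, so no prediction is claimed for moderate $n$.

### B. Complete Bipartite Adversary Graphs

On $K_{n,n+k}$, equation (2) forces only $k+1$ survivors on the larger side. For large $k$, a typical equilibrium has many more.

**Theorem 3.** *Let countries of equal power have no friends, and let their adversary graph be $K_{n,n+k}$, with $k\ge0$ fixed. Each conclusion below holds for a random equilibrium with probability tending to one exponentially fast as $n\to\infty$.*

*(a) If $k=0$, exactly four countries survive on each side.*

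*(b) For every $\eta>0$ there is a $k_0$ such that, if $k\ge k_0$, no country on the smaller side survives, and the number of survivors on the larger side lies between $(1-\eta)k^2/2$ and $(1+\eta)k^2/2$.*

*Proof.* Theorem 1 applies to each of the two fronts. Part (a) follows from the bounds in the proof of Theorem 2. For (b), it remains to locate the maximizers of $\Phi_{s,k}$ and $\Phi_{s,-k}$. In the rest of the proof, limits refer to $k\to\infty$.

*The larger side.* Take $s=\lceil k^2/2\rceil$, $\delta=(k+1)/(s-1)$, $t=1-\delta$ and $r=1$. Let $\mu$ be exponential with mean $\delta$. Then $y=1/(1+\delta)\ge t$, and (3) holds. Since $k\delta\to2$ and $sI(t)\to1$,
$$\max_s\Phi_{s,k}\ge1+\log\delta-sI(t)=\log(2/k)+o(1).\tag{13}$$

Now let $s$ be any maximizer, with optimal triple $(\mu,t,r)$, and put $\delta=1-t\in(0,1)$. By (3), $s\delta=k+m+r$. Since $I(t)\ge\delta^2/2$,
$$sI(t)\ge(k+m+r)\delta/2 .$$
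The inequalities $\mathrm{KL}(\mu\|\mu_{\delta/4,\,1/\delta})\ge0$ and $y\ge1-\delta$ give
$$H\le1+\log\delta+\frac{m\delta}4+\omega(\delta),\qquad\text{where }\ \omega(\delta)=\log\frac{Z(\delta/4,1/\delta)}{\delta\,e^{1/\delta}} .$$
By (5), $\omega$ is bounded above on $(0,1)$. Also $\limsup_{\delta\to0}\omega(\delta)\le0$, because $\sum_{j\ge1}\beta^j/(j\cdot j!)\sim e^\beta/\beta$ as $\beta\to\infty$.

Combining the bounds on $sI(t)$ and $H$ gives
$$\Phi_{s,k}\le\log(2/k)-I(k\delta/2)-(m+r)\delta/4+\omega(\delta).$$
Comparison with (13) yields
$$I(k\delta/2)+(m+r)\delta/4\le\omega(\delta)+o(1).$$
The right side is bounded above, so $\delta=O(1/k)$. It is then at most $o(1)$, which forces $k\delta\to2$ and $m+r=o(k)$. Therefore
$$s=\frac{k+m+r}{\delta}=(1+o(1))\frac{k^2}{2}.$$

*The smaller side.* Taking $r=1$ and $\mu$ exponential with mean $k-1$ gives $\Phi_{0,-k}\ge1+\log(k-1)$.

For $s\ge1$, take $\alpha=1/(s+k)$ and $\beta=\log(s+k)$. For $k\ge8$, inequality (5) gives $Z\le2(s+k)$, so
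$$\Phi_{s,-k}\le1+\log2+\beta-s\log(1+\beta/s).$$
If $s\le k$, this is at most $1+\log(4k)-\log(1+\log k)$, because $s\log(1+\beta/s)\ge\log(1+\beta)$. If $s\ge k$, it is at most $1+\log2+\log^2(2s)/(2s)<3$. For large $k$, both bounds are below $1+\log(k-1)$. Thus $s=0$ is the only maximizer. ∎

## V. Conclusion

For large complete adversary graphs with equal powers, every fixed positive number of survivors occurs on a set of equilibria of positive volume. Nevertheless, almost all of the volume belongs to the equilibria with four survivors. The same volume formula gives a square law for the survivors of the larger of two opposing sides.

These conclusions concern the volume measure of [5], and an adjustment process may weight the equilibria differently. Two extensions remain open. With unequal powers, one can ask which countries typically survive as well as how many. With friends, a country's support depends on the allocation, and it is not known whether the typical number of survivors stays bounded.
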